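\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the dominance theorem for the scale parameter in scale mixture models with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns improved estimation of the scale parameter $\sigma$ of a scale mixture with unknown location. Kourouklis (2026) showed that Kubokawa-type conditions guarantee improvement on the usual estimator when the loss $L(t)$ is convex in $t$ or in $\ln t$. We give a short, self-contained proof. The difference of the losses is integrated over the multiplier of the scale statistic, and the sign of the integrand is found by comparing the two diagonals of a rectangle. One argument covers both kinds of convexity, and also convexity in any power of $t$. The reduction to the degenerate model and the dominance theorem for the entropy follow in a few lines.
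\end{abstract}
{\footnotesize\noindent{\bf Keywords:} decision theory, scale mixture model, improved estimation, risk difference, Harris's inequality, entropy}

\section{Introduction}

Since \citet{Stein} it has been known that an estimate of an unknown location can be used to improve the best equivariant estimator of scale. \citet{Brown} and \citet{BZ} obtained improvements for general losses by conditioning on the event that a standardized location statistic is small. \citet{Kub} placed the truncated and the smooth improvements in one class, by means of an integral expression for the risk difference.

We work in the scale mixture model of \citet{Kou}. An unobserved variable $\tau>0$ has known distribution function $G$, and $\rho(\tau)>0$ is a known function with $\rho(1)=1$. One observes
\begin{equation}\label{model}
S=\sigma\rho(\tau)V,\qquad X=\sigma\rho(\tau)U,
\end{equation}
where, conditionally on $\tau$, the variables $V$ and $U$ are independent with densities $g(v)I(v>0)$ and $h(u;\lambda)I(u>\kappa(\lambda))$. Here $\lambda=\lambda(\mu,\sigma,\tau)$, and $\mu$ and $\sigma>0$ are unknown. Multivariate $t$ and multivariate Lomax data are examples. The degenerate model, in which $\tau=1$ with probability one, is that of \citet{Kub}.

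For $\rho(\tau)=1/\tau$, \citet{PK} found improved estimators of $\sigma$ under the entropy and quadratic losses; \citet{BP} treat a related two-sample problem under the same losses. The general result is Theorem 2.1 of \citet{Kou}, which allows any loss that is strictly convex in $t$ or in $\ln t$. Its proof there is the only one we know. It differentiates the risk along a path of estimators, transforms a triple integral of the joint density of $(S,X)$, and inserts the mixture form of that density. It then applies the covariance inequality twice, under different measures. This is carried out for convexity in $\ln t$. Convexity in $t$ calls for another pair of measures, and those details are omitted.

Our purpose is to give a simpler proof, which appears under Theorem \ref{main}. We integrate over the value of the multiplier of $S$. This needs no joint density, no change of variables and no derivative of the estimator. The sign of the integrand then comes from one inequality between the values of two monotone functions at four points. No covariance inequality is quoted, and the two kinds of loss are not separated. Remark \ref{credit} records what the argument owes to earlier work.

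Section \ref{scale} also gives a direct proof of the reduction to the degenerate model, for losses satisfying
\begin{equation}\label{ili}
L'(xy)=\lambda_1(x)L'(y)+\lambda_2(y)L'(x),\qquad x,y>0,
\end{equation}
with some functions $\lambda_1,\lambda_2$. \citet{Kou} attributes this condition to Iliopoulos and derives the reduction with the help of two results of \citet{BIK}. Section \ref{entropy} gives the consequence for the entropy.

\section{Improved estimation of the scale parameter}\label{scale}

Put $Y=S/\sigma=\rho(\tau)V$ and $W=X/S=U/V$. Note that $\tau$ and $V$ are independent. As in \citet{Kou}, $\rho$ is decreasing, an estimator $\delta$ has loss $L(\delta/\sigma)$, and one estimator \emph{improves on} another if its risk is nowhere larger.

The loss is differentiable, with $L(1)=L'(1)=0$, and for some real $p$
\begin{equation}\label{psi}
\psi(t)=t^{1-p}L'(t)\quad\text{is strictly increasing on }(0,\infty).
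\end{equation}
The two cases of \citet{Kou} are $p=1$ (convexity in $t$) and $p=0$ (convexity in $\ln t$). By \eqref{psi}, $L'$ is locally bounded and has the sign of $t-1$. We keep the standing assumption of that paper that expectations involving the loss are finite; here this means $EL(cY)<\infty$ and $E|YL'(cY)|<\infty$ for $c>0$. It follows that $EY^p<\infty$, since $|tL'(t)|=t^p|\psi(t)|$ and $|\psi|$ is bounded away from zero outside $[1/2,2]$.

The usual estimator is the best multiple $\delta_0=c_0S$ of $S$, where $c_0$ solves
\begin{equation}\label{c0}
E\{YL'(c_0Y)\}=0.
\end{equation}
The root is unique because $E\{YL'(cY)\}=c^{p-1}E\{Y^p\psi(cY)\}$. For a positive continuous function $\varphi$ on $(0,\infty)$, define
\[
\delta_\varphi=\begin{cases}\varphi(W)S,& W>0,\\ c_0S,& W\le0.\end{cases}
\]

Fix a value $\lambda_0$ with $\kappa(\lambda_0)=0$, abbreviate $\lambda(\mu,\sigma,\tau)$ to $\lambda(\tau)$, and let
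\[
H(x;\lambda)=\int_0^x h(u;\lambda)I(u>\kappa(\lambda))\,du,\qquad H(x)=H(x;\lambda_0).
\]
The conditions on the model are the following.
\begin{description}
\item[(B1)] The ratio $H(x;\lambda)/H(x)$ is a nondecreasing function of $x>0$.
\item[(B2)] On the support of $G$, the map $\tau\mapsto H(x;\lambda(\tau))$ is nonincreasing.
\end{description}
Since $H(\infty)=1$, the ratio in (B1) lies in $[0,1]$.

\begin{thm}[the non-degenerate model; \citealp{Kou}, for $p=0,1$]\label{main}
Suppose that \eqref{psi}, (B1) and (B2) hold, and that
\begin{itemize}
\item[(a)] $\varphi$ is nondecreasing, with limit $c_0$ at infinity;
\item[(b)] for every $w>0$,
\[
D(w)=\int_0^\infty\!\!\int_0^\infty \rho(\tau)v\,L'\big(\varphi(w)\rho(\tau)v\big)H(wv)g(v)\,dv\,dG(\tau)\ge0.
\]
\end{itemize}
Then $\delta_\varphi$ improves on $\delta_0$.
\end{thm}

\begin{proof}
When $W>0$, the loss of $\delta_0$ minus that of $\delta_\varphi$ is $\int_{\varphi(W)}^{c_0}YL'(cY)\,dc$. The positive part of the integrand contributes at most $L(c_0Y)$, so Fubini's theorem gives the risk difference as
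\begin{equation}\label{rd}
\int_0^{c_0}A(c)\,dc,\qquad A(c)=E\big\{YL'(cY)\,I\big(W>0,\ \varphi(W)\le c\big)\big\}.
\end{equation}
We show that $A(c)\ge0$ for $0<c<c_0$. By (a), the set where $\varphi\le c$ is either empty, in which case $A(c)=0$, or an interval $(0,w]$ with $\varphi(w)=c$. Given $(\tau,V)$, the event $0<W\le w$ has probability $H(wV;\lambda(\tau))$. Hence
\begin{equation}\label{fq}
A(c)=m\,E_Q(fq),\qquad D(w)=m\,E_Qf,
\end{equation}
where
\begin{gather*}
f(\tau,v)=c^{p-1}\psi\big(c\rho(\tau)v\big),\qquad q(\tau,v)=\frac{H(wv;\lambda(\tau))}{H(wv)}\in[0,1],\\
dQ=m^{-1}\,\rho(\tau)^p\,dG(\tau)\cdot v^pH(wv)g(v)\,dv,
\end{gather*}
and $m\in(0,EY^p]$ makes $Q$ a probability measure. By \eqref{psi}, (B1) and (B2), both $f$ and $q$ are nonincreasing in $\tau$ and nondecreasing in $v$.

Draw $(\tau,v)$ and $(\tau',v')$ independently from $Q$, and put
\begin{align*}
\Delta&=\{f(\tau,v)-f(\tau',v')\}\{q(\tau,v)-q(\tau',v')\},\\
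\Delta^*&=\{f(\tau',v)-f(\tau,v')\}\{q(\tau',v)-q(\tau,v')\}.
\end{align*}
These belong to the two diagonals of the rectangle with corners $\{\tau,\tau'\}\times\{v,v'\}$. Among the four corners, $f$ and $q$ are both largest at $(\min\{\tau,\tau'\},\max\{v,v'\})$ and both smallest at the opposite corner. So one of $\Delta,\Delta^*$ equals $(\max f-\min f)(\max q-\min q)$, with extrema taken over the corners, and the other is no larger in absolute value. Thus $\Delta+\Delta^*\ge0$. Since $Q$ is a product measure, $\Delta$ and $\Delta^*$ have the same distribution, and therefore
\begin{equation}\label{cov}
0\le\tfrac12E\Delta=E_Q(fq)-E_Qf\,E_Qq .
\end{equation}
By \eqref{fq} and (b), $A(c)\ge D(w)\,E_Qq\ge0$.
\end{proof}

\begin{rem}[earlier ideas]\label{credit}
For absolutely continuous $\varphi$, the substitution $c=\varphi(w)$ turns \eqref{rd} into the integral expression of \citet{Kub}. The use of the events $0<W\le w$ goes back to \citet{Brown} and \citet{BZ}. The observation that (B1) and (B2) produce a positive correlation is due to \citet{Kou}. Inequality \eqref{cov} is the two-variable case of the inequality of \citet{Harris}; see also \citet{EPW}. It is usually proved one variable at a time, and the two covariance steps of \citet{Kou} correspond to that route. Taking an independent copy is the classical device behind Chebyshev's integral inequality, used extensively by \citet{Gin}. We claim neither the inequality nor the device. The simplification lies in passing directly to \eqref{rd} and \eqref{fq}, after which one exchange handles both variables and every $p$.
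\end{rem}

\begin{rem}[regularity]
Continuity of $\varphi$ can be dropped as well. If $\varphi(w)\le c$, then (b) and \eqref{psi} still give $E_Qf\ge0$, and so $E\{YL'(cY)I(0<W\le w)\}\ge0$. The set where $\varphi\le c$, if nonempty, is an increasing union of such intervals $(0,w]$, and dominated convergence gives $A(c)\ge0$. One may also let $H$ vanish near the origin, provided that $H(\cdot\,;\lambda)$ vanishes there too and $0/0$ is read as $0$ in (B1). The only new possibility is $m=0$, and then $A(c)=0$.
\end{rem}

We turn to the relation with the degenerate model, for which we make the same finiteness assumptions. Its usual estimator is $c_{01}S$, where $E\{VL'(c_{01}V)\}=0$. For a positive continuous multiplier $\varphi_1$, conditions (a) and (b) become
\begin{itemize}
\item[(a$'$)] $\varphi_1$ is nondecreasing, with limit $c_{01}$ at infinity;
\item[(b$'$)] $E\{VL'(\varphi_1(w)V)H(wV)\}\ge0$ for every $w>0$.
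\end{itemize}
Let the constant $c_\tau$ solve $E\{\rho(\tau)L'(c_\tau\rho(\tau))\}=0$. The next statement combines Theorem 2.3, Lemma 2.4 and Theorem 2.5 of \citet{Kou}.

\begin{thm}[reduction to the degenerate model]\label{red}
Suppose that $L$ satisfies \eqref{ili} and \eqref{psi}, and that $k=E\{\rho(\tau)\lambda_1(c_\tau\rho(\tau))\}$ is finite. Then $k>0$ and $c_0=c_\tau c_{01}$. Moreover, $\varphi=c_\tau\varphi_1$ satisfies (a), (b) if and only if $\varphi_1$ satisfies (a$'$), (b$'$). In that case, under (B1) and (B2), each of the two multipliers gives an improvement on the usual estimator in its own model.
\end{thm}

\begin{proof}
Set $x=c_\tau\rho(\tau)$ in \eqref{ili}, multiply by $\rho(\tau)$ and take expectations. The term containing $\lambda_2$ vanishes, leaving
\begin{equation}\label{avg}
E\{\rho(\tau)L'(c_\tau\rho(\tau)y)\}=kL'(y),\qquad y>0.
\end{equation}
The left side has the sign of $E\{\rho(\tau)^p\psi(c_\tau\rho(\tau)y)\}$, which is zero at $y=1$ and hence positive for $y>1$. So $k>0$. Because $\tau$ and $V$ are independent, \eqref{avg} with $y=cV$ gives
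\[
E\{YL'(c_\tau cY)B(V)\}=k\,E\{VL'(cV)B(V)\}
\]
for every $c>0$ and every bounded measurable $B$. The choice $B=1$, $c=c_{01}$ shows that $c_\tau c_{01}$ solves \eqref{c0}. Thus $c_0=c_\tau c_{01}$, and (a) is equivalent to (a$'$). The choice $B(v)=H(wv)$, $c=\varphi_1(w)$ shows that (b) is equivalent to (b$'$). The last assertion is Theorem \ref{main}, applied in each model.
\end{proof}

\begin{exam}[\textbf{scale mixtures of exponential distributions}]
Let $\rho(\tau)=1/\tau$ with $E\tau^2<\infty$. Given $\tau$, let $X_1,\dots,X_n$, $n\ge4$, be independent exponential variables with location $\mu$ and scale $\sigma/\tau$. Take $X=\min_iX_i$ and $S=\sum_i(X_i-X)$. Then \eqref{model} holds with $V$ gamma of shape $n-1$, $\lambda=\mu\tau/\sigma$ and $H(x)=1-e^{-nx}$. Here $H(x;\lambda)$ equals $\max\{0,1-e^{-n(x-\lambda)}\}$ for $\lambda\ge0$ and $e^{n\lambda}H(x)$ for $\lambda<0$, so (B1) and (B2) hold, as noted in Example 2.2 of \citet{Kou}.

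Consider $L(t)=(1/t-1)^2$, the relative squared error for estimating $1/\sigma$. It is bounded as $t\to\infty$, so it is convex neither in $t$ nor in $\ln t$. However, \eqref{psi} holds with $p=-1$ and $\psi(t)=2(1-1/t)$. Equation \eqref{c0} gives $c_0=E\tau^2/\{(n-3)E\tau\}$, and (b) reads
\[
\varphi(w)\ge\frac{E\{Y^{-2}H(wV)\}}{E\{Y^{-1}H(wV)\}}
=c_0\,\frac{1-(1+nw)^{-(n-3)}}{1-(1+nw)^{-(n-2)}}
=c_0\bigg\{1-\frac1{\sum_{j=0}^{n-3}(1+nw)^j}\bigg\}.
\]
The right side increases to $c_0$. Taking it as $\varphi$ gives a Brewster and Zidek-type estimator that improves on $\delta_0$.
\end{exam}

\section{Improved estimation of $\ln\sigma$ and the entropy}\label{entropy}

The Shannon and R\'enyi entropies of $S$, when finite, have the form $\ln\sigma+e$ with $e$ a known constant. Let an estimation error $u$ incur the loss $L_0(u)$, where $L_0$ is differentiable and strictly convex with $L_0(0)=L_0'(0)=0$. Following \citet{Kou}, we pass to the loss $L(t)=L_0(\ln t)$ for $\sigma$, and use the notation and finiteness assumptions of Section \ref{scale} for this $L$. Theorem 3.2 of that paper then takes the following form.

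\begin{thm}[the non-degenerate model]
Suppose that (B1), (B2) and (a) hold, and that
\[
E\{L_0'(\ln\varphi(w)+\ln Y)H(wV)\}\ge0\qquad\text{for every }w>0.
\]
Then, for any known constant $e$, the estimator $\ln\delta_\varphi+e$ of $\ln\sigma+e$ improves on $\ln\delta_0+e$.
\end{thm}

\begin{proof}
Since $tL'(t)=L_0'(\ln t)$, condition \eqref{psi} holds with $p=0$, and the displayed expectation equals $\varphi(w)D(w)$. By Theorem \ref{main}, $\delta_\varphi$ improves on $\delta_0$ under $L$. For any positive estimator $\delta$, the loss of $\ln\delta+e$ is $L_0(\ln\delta-\ln\sigma)=L(\delta/\sigma)$.
\end{proof}

Remark 2.1 of \citet{Kou} asks whether a bowl-shaped loss is enough in the non-degenerate model. Condition \eqref{psi} admits some bowl-shaped losses outside the two classes considered there, but we do not settle the general question.

\begin{thebibliography}{99}

\bibitem[Bajpai and Patra(2026)]{BP}
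Bajpai, S. and Patra, L.~K. (2026). Estimating ordered variance of two scale mixture of normal distributions. arXiv:2601.19868.

\bibitem[Bobotas et~al.(2012)]{BIK}
Bobotas, P., Iliopoulos, G. and Kourouklis, S. (2012). Estimating the ratio of two scale parameters: a simple approach. \emph{Ann. Inst. Statist. Math.} 64, 343--357.

\bibitem[Brewster and Zidek(1974)]{BZ}
Brewster, J.~F. and Zidek, J.~V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.

\bibitem[Brown(1968)]{Brown}
Brown, L.~D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39, 29--48.

\bibitem[Esary et~al.(1967)]{EPW}
Esary, J.~D., Proschan, F. and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

\bibitem[Ginibre(1970)]{Gin}
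Ginibre, J. (1970). General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16, 310--328.

\bibitem[Harris(1960)]{Harris}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

\bibitem[Kourouklis(2026)]{Kou}
Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.

\bibitem[Kubokawa(1994)]{Kub}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.

\bibitem[Petropoulos and Kourouklis(2005)]{PK}
Petropoulos, C. and Kourouklis, S. (2005). Estimation of a scale parameter in mixture models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.

\bibitem[Stein(1964)]{Stein}
Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.

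\end{thebibliography}
\end{document}
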